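\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\IR{\mathbb{R}}
\def\D{{\cal D}}
\def\I{{\cal I}}
\def\L{{\cal L}}
\def\En{{\cal E}}
\def\Var{{\rm Var}}
\def\tr{{\rm tr}\,}
\def\mmse{{\rm mmse}_d}
\def\hm{\hat m}
\def\bw{\bar w}
\def\ip#1{\langle #1\rangle}
\def\TV#1{\|#1\|_{TV}}
\def\KR#1{\|#1\|_{KR}}

\begin{document}

\title{Total Variation Complexity Bounds for MCMC\\
in High-Dimensional Bayesian Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Metropolis algorithms for a well-specified Bayesian linear
regression with $d$ coefficients, proportionally many observations, Gaussian
design and noise, and a smooth i.i.d.\ prior which has Gaussian-type tails but
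need not be log-concave. Under a one-dimensional stability condition, we prove
a dichotomy. Suppose the Bayes risk converges to the value given by the most
informative solution of a scalar fixed-point equation. Then Random-Walk
Metropolis (RWM), started at a typical point of the posterior, converges in
total variation, for the whole vector, in $O(d\log d)$ iterations. From a warm
start, RWM takes $O(d)$ iterations and the lazy Metropolis-Adjusted Langevin
Algorithm (MALA) takes $O(d^{1/3})$. If instead the Bayes risk stays bounded
away from that value, then from a typical point both algorithms need
exponentially many iterations, even for one coordinate.
\end{abstract}

\section{Introduction}

The diffusion limits of Roberts et al.\ (1997) and Roberts and Rosenthal
(1998) suggest that RWM needs about $d$ iterations in dimension $d$, and MALA
about $d^{1/3}$. Roberts and Rosenthal (2016) turned these orders into
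complexity bounds. Their bounds concern one coordinate of a product target, in
a weak metric, and are averaged over a starting point drawn from the target.
This paper asks when such bounds hold for the whole vector, in total
variation, on a statistical posterior which is neither a product nor
log-concave.

Diffusion limits have since been found for some dependent targets (e.g.\ Yang
et al., 2020). Total variation bounds are known under log-concavity or an
assumed isoperimetric inequality (e.g.\ Chewi et al., 2021; Chen and Gatmiry,
2023; Andrieu et al., 2024). For regression with a mixture prior, however,
isoperimetry is the very thing in doubt. Fan et al.\ (2025) analyse the
Langevin diffusion for this model under a log-Sobolev inequality, which they
verify for log-concave priors, high noise, or a large ratio of observations to
coefficients.

Other samplers have been designed for the same model. Those based on
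stochastic localisation have errors which are small per coordinate, in regimes
where approximate message passing succeeds (Montanari and Wu, 2023; Cui et
al., 2024). Total variation guarantees are available when there are enough
observations relative to the dimension or the sparsity (Montanari and Wu,
2024; Kumar et al., 2026). Meanwhile, statistical physics predicts that the
posterior breaks into exponentially many clusters just below a discontinuity
of the Bayes risk, and is dominated by one cluster above it (see Zdeborov\'a
and Krzakala, 2016).

Under a stability condition on a scalar function, we show that the posterior
splits into well-separated cells, within which a log-Sobolev inequality holds
{\it on average over the starting point} (Theorem~\ref{main}). The averaging
of Roberts and Rosenthal (2016) is essential here, since it lets us disregard
rare configurations. We deduce that RWM converges within its cell in
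$O(d\log d)$ iterations, and that the Bayes risk decides between fast and
exponentially slow convergence (Theorems~\ref{rwm} and~\ref{mala}). For
spike-and-slab priors with a wide enough slab, the fast regime includes every
sampling ratio above the slab probability. To our knowledge, these are the
first total variation bounds for MCMC on this model which reach a phase
transition of the posterior. They concern typical or warm starts, and do not
say how to find such a start.

Several of our tools are borrowed. We follow Chen and Eldan (2022) in
deriving entropy inequalities by localisation, and El Alaoui et al.\ (2022) in
replacing the posterior mean by a Lipschitz approximation. For spherical spin
glasses, Huang, Montanari and Pham (2024) and Huang, Mohanty et al.\ (2024)
made this approach accurate in total variation. Our proof of local convexity
adapts Celentano, Fan and Mei (2023); see also Celentano, Fan, Lin and Mei
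(2023) for regression. The main new step is Proposition~\ref{bayes}. It bounds
the {\it total} squared error of the approximation by a constant, using only
information inequalities and the risk of the approximation.

\section{Assumptions and Main Result}

Let $n/d\to\alpha\in(0,\infty)$. We observe $\D=(A,y)$, where
$$
y \ = \ A\theta+\xi \, .
$$
Here $A$ is $n\times d$ with i.i.d.\ $N(0,1/d)$ entries, $\xi\sim N(0,I_n)$,
and $\theta$ has i.i.d.\ coordinates with density $h=e^{-V}$, all independent.
(Other noise levels are covered by rescaling $\theta$.) We assume:

\medskip\noindent{\bf (A)} $V$ has bounded derivatives of orders 2, 3 and 4,
and $\liminf_{|x|\to\infty}V''(x)>0$.

\medskip\noindent
Every finite mixture of normal densities satisfies (A). The posterior is
$\pi\propto e^{-U}$, with $U(x)=\sum_iV(x_i)+\frac12|y-Ax|^2$. All
probabilities and expectations include the randomness of $\D$, and all sets
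and functions may depend measurably on $\D$. Since $\theta$ has law $\pi$
given $\D$, we may use it as a typical starting point.

Let $\Theta\sim h$ and $N\sim N(0,1)$ be independent, and put
$\rho=\E\Theta^2$ and
$$
B_s=s\Theta+\sqrt s\,N \, , \qquad v(s)=\E\,\Var(\Theta\,|\,B_s) \, , \qquad
\Lambda(s)=s-\frac{\alpha}{1+v(s)} \, .
$$
The zeros of $\Lambda$ are the ``state evolution'' fixed points. Let $s_*$ be
the largest, and let $v_*=v(s_*)$. Our stability condition is:

\medskip\noindent{\bf (S)} $\Lambda'(s)>0$ for all $s\ge s_*$.

\medskip\noindent
Nothing is assumed below $s_*$, so $\Lambda$ may have several zeros. Finally,
let $\mmse=d^{-1}\E|\theta-\E[\theta\,|\,\D]|^2$ be the Bayes risk, and let
$I(\cdot\,;\cdot\,|\,\cdot)$ denote conditional mutual information.

\begin{theorem}\label{main}
Assume (A) and (S). There are constants $c,C>0$ and, for all large $d$, a
finite partition of $\IR^d$ depending on $\D$, with the following properties.
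Write $K(x)$ for the cell containing $x$, and $\pi_x=\pi(\cdot\,|\,K(x))$.

(a) If $X$ and $X'$ each have law $\pi$ given $\D$, then
$$
\P\big(|X-X'|\le c\sqrt d, \ K(X)\ne K(X')\big) \ \le \ e^{-cd} \, .
$$

(b) $d^{-1}\E|\theta-\E[\theta\,|\,\D,K(\theta)]|^2\to v_*$. If
$\mmse\to v_*$, then $\E\,\pi(K(\theta))\to1$.

(c) If a random variable $\zeta$ has density $p(\cdot\,|\,x)$ given $\D$ and
$\theta=x$, with $\sqrt p$ locally Lipschitz in $x$, then
$$
I\big(\zeta;\theta\,|\,\D,K(\theta)\big) \ \le \
C\Big(1+\E\int\big|\nabla_x\sqrt{p}\,(\zeta\,|\,\theta)\big|^2\,d\zeta\Big) \, .
$$

(d) For any measurable $S,S'\subseteq\IR^d$, we have
$\E[\pi_\theta(S)\,\pi_\theta(S')\,{\rm dist}(S,S')^2]\le C$.
\end{theorem}

Part (c) is a log-Sobolev inequality with a bounded defect, averaged over
$\zeta$. We will take $\zeta$ to be a slightly blurred record of the starting
point of a chain. Part (b) shows that $\liminf\mmse\ge v_*$.

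\section{Application to MCMC}

From $x$, RWM proposes $N(x,\sigma^2I)$ with $\sigma^2=\ell^2/d$, and MALA
proposes $N(x-\frac12\sigma^2\nabla U(x),\sigma^2I)$ with
$\sigma^2=\ell^2d^{-1/3}$. Here $\ell>0$ is any constant, and proposals are
accepted by the Metropolis-Hastings rule. Lazy MALA stays put with probability
$1/2$, and otherwise makes a MALA step. We write $\L_x(X_t)$ and $\L_\mu(X_t)$
for the law of the chain started from $x$ and from $\mu$, and $\pi^{(1)}$ for
the first marginal of $\pi$. The norm $\TV\cdot$ is the supremum over test
functions with $|f|\le1$. The norm $\KR\cdot$ also requires $f$ to be
1-Lipschitz.

\begin{theorem}\label{rwm}
Assume (A) and (S), and let $\{X_t\}$ be RWM. There is $c>0$ such that the
following hold.

(a) For any $\epsilon>0$ there are $D,T<\infty$ such that
$$
\E\,\TV{\L_\theta(X_t)-\pi_\theta} \ < \ \epsilon \, , \qquad
Td\log d\le t\le e^{cd} \, , \quad d\ge D \, .
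$$

(b) Suppose $\mmse\to v_*$. For any $\epsilon>0$ and $M<\infty$ there are
$D,T<\infty$ such that, for $d\ge D$ and every initial law $\mu\le M\pi$,
\begin{align}
\E\,\TV{\L_\theta(X_t)-\pi} \ &< \ \epsilon \, , \qquad t\ge Td\log d \, ,
\label{point}\\
\E\,\TV{\L_\mu(X_t)-\pi}+\E\,\KR{\L_\theta(X_{t,1})-\pi^{(1)}}
\ &< \ \epsilon \, , \qquad t\ge Td \, . \label{warm}
\end{align}

(c) Suppose $\liminf\mmse>v_*$. Then for all large $d$,
$$
\E\,\KR{\L_\theta(X_{t,1})-\pi^{(1)}} \ \ge \ c \, , \qquad t\le e^{cd} \, .
$$
\end{theorem}

\begin{theorem}\label{mala}
Assume (A) and (S), and let $\{X_t\}$ be lazy MALA. If $\mmse\to v_*$, then
(\ref{warm}) holds for $t\ge Td^{1/3}$. If $\liminf\mmse>v_*$, then the
conclusion of Theorem~\ref{rwm}(c) holds.
\end{theorem}

A one-dimensional calculation decides which case applies. Let
$\iota(s)=I(\Theta;B_s)$, so that $\iota'=v/2$. Barbier et al.\ (2019) prove
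that $\mmse\to v(s_B)$ whenever
\begin{equation}\label{pot}
\iota(s)+\tfrac12\big(\alpha\log(\alpha/s)+s-\alpha\big)
\end{equation}
has a unique minimiser $s_B$, as it does for almost every $\alpha$. This
minimiser is a zero of $\Lambda$. So under (S), convergence is fast if
$s_B=s_*$, and exponentially slow if $s_B<s_*$.

To check (S), note that $\beta(s):=-v'(s)=\E[\Var(\Theta\,|\,B_s)^2]$ (Guo et
al., 2011). Wherever $\Lambda\ge0$, we have $\Lambda'\ge1-s\beta/(1+v)$. For a
normal mixture, split $\Var(\Theta\,|\,B_s)$ into a within-component part,
which is at most $1/s$, and a between-component part $Q$. On any range of $s$
where $(1+s)^2\|Q\|_{L^2}$ is small enough, we get $s\beta<1+v$.

\medskip\noindent{\bf Spike-and-slab priors.}
Let $h=(1-p)N(0,1)+pN(0,b^2)$, fix $\alpha>p$, and let $b\to\infty$. With
$p_0,p_1$ the conditional probabilities of the two components,
$(1+s)^2Q\le p_0p_1(B_s/s)^2$. This tends to 0 in $L^2$, uniformly on
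$s\ge s_0$ for any $s_0>0$. Hence $s_0(1+v(s_0))\le p+2s_0+o(1)$, so
$\Lambda(s_0)<0$ for small $s_0$. Thus (S) holds, and $s_*$ is the only zero
above $s_0$. Also $\iota(s)\ge\frac p2\log(sb^2)$ and
$\iota(\alpha)\le p\log b+O(1)$, so the minimisers of (\ref{pot}) stay away
from 0. Therefore $s_B=s_*$, and the fast bounds apply for all large $b$. This
includes the ``hard phase'' described by Barbier et al.\ (2019), where message
passing stops at a smaller zero of $\Lambda$.

\medskip\noindent{\bf A sharp transition.}
Let $h=\frac12N(-b,1)+\frac12N(b,1)$ with $b$ large. For $s\ge1/(3b)$ we have
$(1+s)^2\|Q\|_{L^2}\le b^2e^{-b/16}$ and $v(s)<2$. So for every
$\alpha\ge1/b$, (S) holds and $s_*$ is the only zero above $1/(3b)$. On that
range, $\log2-o(1)\le\iota(s)\le\log2+\frac12\log(1+s)$. Hence $s_*$ minimises
(\ref{pot}) when $\alpha=1$, but is beaten by $s=b^{-3}$ when $\alpha=2/b$.
The Bayes risk is monotone in $n$, so there is a critical
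$\alpha_c\in[2/b,1]$. Convergence is exponentially slow for
$1/b\le\alpha<\alpha_c$, and fast for all $\alpha>\alpha_c$.

\medskip
We do not know whether (S) can be removed. Also, as in Roberts and Rosenthal
(2016), the constants $D$ and $T$ are not explicit.

\section{Proof of Theorem~\ref{main}}

We construct a locally convex estimator (Proposition~\ref{well}), whose
possible values will label the cells. We compute its risk
(Proposition~\ref{risk}), and deduce that it is within $O(1)$ of the posterior
mean of its cell (Proposition~\ref{bayes}). Its Lipschitz property then gives
the theorem.

\subsection{Notation}

For vectors of any length, put $\ip{x,x'}=x\cdot x'/d$ and
$\|x\|^2=\ip{x,x}$. Balls ${\bf B}(x,\epsilon)$ refer to this norm. An event
holds {\it w.o.p.}\ (with overwhelming probability) if it has probability at
least $1-e^{-cd}$ for some $c>0$ and all large $d$. Standard facts about
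functional inequalities can be found in Bakry et al.\ (2014).

Let $z_\lambda=\lambda\theta+W_\lambda$, where $W$ is an independent Brownian
motion. Let $\D_{k,\lambda}$ consist of the first $k$ rows of $(A,y)$ and the
path of $z$ up to time $\lambda$. Fix $L\ge1$ with $V''\ge1-L$. For
$\lambda\ge L$, the law of $\theta$ given $\D_{k,\lambda}$ is 1-strongly
log-concave. We use the parameters
$$
a=k/d, \quad v=v(s), \quad \tau^2=1+v, \quad \gamma=a/\tau^2, \quad
\lambda=s-\gamma, \quad \kappa=\gamma\beta(s)/\tau^2 ,
$$
so that $\partial\lambda/\partial s=1-\kappa$. By (S), there are $a_1>\alpha$
and $0<s_1<s_*$ such that $\kappa<1$ for $0\le a\le a_1$ and
$s_1\le s\le L+3a_1+2$. We work on the part of this rectangle where
$\lambda\ge0$, and all estimates are uniform on this compact set. There $s$ is
a smooth function of $(a,\lambda)$. When $(k,\lambda)$ is fixed, $A,y,\xi$
have $k$ rows and $z=z_\lambda$.

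Let $\psi(b)=\log\int e^{bx-sx^2/2}h(x)\,dx$ and $\eta=\psi'$, and let
$\psi^*$ be the Legendre transform of $\psi$. By (A), $V$ is a bounded
perturbation of a strongly convex function, so these tilted laws satisfy a
uniform log-Sobolev inequality. Their variances are at least $1/(s+\sup V'')$,
by the Cram\'er-Rao bound. Hence $c\le\eta'\le C$, and the derivatives of
$\psi$ and $\psi^*$ of each order $\ge2$ are bounded. Also
$\partial_s\psi^*(m)=\frac12(m^2+1/\psi^{*\prime\prime}(m))$, which controls
the dependence on $s$.

With $N'$ another independent normal, put
$Z=\lambda\Theta+\sqrt\lambda N'$ and $B=Z+\gamma\Theta+\sqrt\gamma N$. Then
$\eta(B)$ and $\eta'(B)$ are the mean and variance of $\Theta$ given $B$. In
particular $\E\eta'(B)=v$ and $\E\eta'(B)^2=\beta$.

Our estimator is a local minimiser of
$$
F(m)=\tfrac12|y-Am|^2+F_0(m), \qquad
F_0(m)=\sum_i\varrho(m_i)-z\cdot m, \qquad
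\varrho(x)=\psi^*(x)-\tfrac\gamma2x^2 .
$$
This penalty appears in Advani and Ganguli (2016), and need not be convex. To
each $m\in\IR^d$ we attach
$$
w=\theta-m, \qquad r=y-Am, \qquad u=\eta^{-1}(m)-z-\gamma\theta .
$$
Then $m$ is a critical point if and only if $A^Tr=u+\gamma w$. With
$\bar A=(A,\xi/\sqrt d)$ and $\bw=(w,\sqrt d)$, we have $r=\bar A\bw$. Call
$(u,r)$, or $m$, {\it $\epsilon$-typical} if
$|\,\|r\|-\sqrt\gamma\,|\le\epsilon$ and the empirical law of
$(\theta_i,z_i,u_i)$ is within $\epsilon$ of the law of
$(\Theta,Z,\sqrt\gamma N)$ in the Wasserstein metric $W_2$. Finally, with
$\phi=(a+\gamma\rho)/2-\E\psi(B)$, define
$$
{\cal S}=\{m:|\,\|w\|^2-v\,|\le\delta_0\}, \qquad
{\cal S}_\delta=\{m\in{\cal S}:F(m)\le(\phi+\delta)d\} ,
$$
where $\delta_0$ comes from the next lemma.

\subsection{A locally convex estimator}

\begin{lemma}\label{rigid}
For small enough $\delta_0$, the following holds along any sequence with
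$d\to\infty$ and convergent parameters. Suppose the empirical law of
$(\theta_i,z_i,g_i)$ converges in $W_2$ to that of $(\Theta,Z,N)$. Suppose
$m\in{\cal S}$ and $x\in\IR$ satisfy
$$
x\ge\sqrt a\,\|\bw\|+\ip{g,w}-o(1), \qquad x^2/2+F_0(m)/d\le\phi+o(1) .
$$
Then $x\to\sqrt\gamma$ and $\|m-\eta(b)\|\to0$, where
$b=z+\gamma\theta+\sqrt\gamma g$.
\end{lemma}

\begin{proof}
Let $Q=d^{-1}\sum_i[\psi^*(m_i)+\psi(b_i)-b_im_i]\ge c\|m-\eta(b)\|^2$. Write
$x^2=(x-\sqrt\gamma)^2+2\sqrt\gamma x-\gamma$, and insert the lower bound on
$x$ in the linear term. Since $\sqrt{a\gamma}=\gamma\tau$, this gives
\begin{equation}\label{gap}
Q+\tfrac12(x-\sqrt\gamma)^2 \ \le \ \tfrac\gamma2(\|\bw\|-\tau)^2+o(1) \, .
\end{equation}
Pass to a subsequence on which $\|w\|^2-v\to\Delta$. It suffices to show
$\Delta=0$. By (\ref{gap}),
$\limsup Q\le\gamma\Delta^2/(8\tau^2)+C|\Delta|^3$. Put $w^0=\theta-\eta(b)$.
Expanding $\|w\|^2$ then shows that
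$\ip{w^0,m-\eta(b)}=-\Delta/2+O(\Delta^2)+o(1)$. Next use
$\psi^*(m_i)\ge(b_i+tw_i^0)m_i-\psi(b_i+tw_i^0)$, together with
$\E[\eta'(B)(\Theta-\eta(B))^2]=\beta$, to get
$$
Q \ \ge \ t\ip{w^0,m-\eta(b)}-\beta t^2/2-C|t|^3-o(1) \, .
$$
The choice $t=-\Delta/(2\beta)$ gives
$\liminf Q\ge\Delta^2/(8\beta)-C|\Delta|^3$. Thus
$(1-\kappa)\Delta^2\le C|\Delta|^3$, which forces $\Delta=0$ if $\delta_0$ is
small.
\end{proof}

We shall use Gordon's inequality (Gordon, 1988; Thrampoulidis et al., 2015).
If $G$ has i.i.d.\ $N(0,1/d)$ entries, $g$ and $g'$ are independent standard
normal vectors of the appropriate lengths, and ${\cal K}$ is compact, then
\begin{equation}\label{gordon}
\P\big(\exists(f,x)\in{\cal K}:\|Gf\|\le x\big) \ \le \
2\,\P\big(\exists(f,x)\in{\cal K}:\|g'\|\,\|f\|+\ip{g,f}\le x\big) \, .
\end{equation}
By concentration, the laws of large numbers for $g,g',\theta,z$ (including
those in $W_2$) hold w.o.p.\ to any fixed tolerance. So the event on the right
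is exponentially unlikely for all small tolerances, provided it is impossible
along sequences where $d\to\infty$, the parameters converge, and the
tolerances tend to 0. We also need the following consequence of the Hermite
expansion. If $N_1,N_2$ are jointly normal and standard, then
\begin{equation}\label{hermite}
\E(f(N_1)-f(N_2))^2 \ \le \ \E f'(N_1)^2 \ \E(N_1-N_2)^2 \, .
\end{equation}

\begin{proposition}\label{well}
There are $c_0,\epsilon_0>0$ such that, for each $\epsilon>0$ and all small
enough $\delta>0$, the following holds w.o.p. The function $F$ has a unique
minimiser $\hm$ on ${\cal S}$, which is an $\epsilon$-typical critical point.
Moreover $\hm\in{\cal S}_{\delta/2}$,
${\cal S}_\delta\subseteq{\bf B}(\hm,\epsilon)$, and $\nabla^2F\ge c_0I$ on
${\bf B}(\hm,\epsilon_0)$.
\end{proposition}

\begin{proof}
{\it Step 1: typicality.} Condition on $(\theta,z)$, and apply (\ref{gordon})
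to $\bar A$ and the pairs $(\bw,\|r\|)$ which would give an atypical point of
${\cal S}_\delta$. By Lemma~\ref{rigid}, for any $\epsilon'>0$ and small
$\delta$, w.o.p.\ every point of ${\cal S}_\delta$ is $\epsilon'$-typical. In
particular these points lie in the interior of ${\cal S}$.

{\it Step 2: ${\cal S}_\delta$ is non-empty w.o.p., for every $\delta>0$.} We
may assume the parameters converge. Suppose first that the limit of $a$ is
positive. Take an independent $u^0\sim N(0,\gamma I)$ and $r^{-1}=0$, and set
$$
w^j=\theta-\eta(z+\gamma\theta+u^j), \qquad
\tau^2r^j=Aw^j+\xi+vr^{j-1}, \qquad u^{j+1}=A^Tr^j-\gamma w^j .
$$
We apply the state evolution theorem (Berthier et al., 2020, Theorem~1 and
Corollary~2) conditionally on $(\theta,z,\xi,u^0)$. It says that
pseudo-Lipschitz empirical averages converge in probability, as if the
coordinates of $(u^{j+1})_j$ and $(\tau^2r^j-\xi)_j$ were centred Gaussian,
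with covariances $\lim\ip{r^i,r^j}$ and $\lim\ip{w^i,w^j}$ respectively. By
induction, $\|w^j\|^2\to v$ and $\|r^j\|^2\to\gamma$. By (\ref{hermite}),
$$
\lim\|r^{j+1}-r^j\|^2 \ = \ a\tau^{-4}\lim\|w^{j+1}-w^j\|^2 \ \le \
\kappa\lim\|r^j-r^{j-1}\|^2 , \qquad j\ge1 ,
$$
as in Bolthausen (2014). For $m=\theta-w^j$ we have
$y-Am=r^j+v(r^j-r^{j-1})$ and $F_0(m)/d\to\phi-\gamma/2$. So for large $j$,
with probability tending to 1, $F(m)\le(\phi+\delta/2)d$ and
$|\,\|w\|^2-v\,|\le\delta_0/2$. If $a\to0$, the same is true of $m=\eta(z)$.

The vector $\omega=(\theta,\xi,\sqrt dA,W_\lambda/\sqrt\lambda)$ satisfies a
dimension-free log-Sobolev inequality. So w.o.p.\ it is within $c\sqrt d$ of a
configuration where such an $m$ exists and $\|\bar A\|_{op},\|\theta\|,\|z\|$
are bounded. For small $c$, that same $m$ lies in ${\cal S}_\delta$.

Thus w.o.p.\ every minimiser on ${\cal S}$ is an $\epsilon'$-typical critical
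point. For small $a$ we have $\varrho''\ge c$, and the remaining claims follow
from strong convexity, since typical points have $F/d$ close to $\phi$. We
therefore assume $a$ is bounded below.

{\it Step 3: conditioning on a critical point.} Fix $(\theta,z)$ and an
$\epsilon'$-typical $(u,r)$, with $m$ and $w$ determined by $u$. Condition on
the vanishing of the non-degenerate Gaussian vector
$$
\Phi(u,r)=(A^Tr-u-\gamma w, \ Aw+\xi-r) \, .
$$
Below, $o(1)$ refers to $d\to\infty$ with all tolerances tending to 0.
Typicality gives $\ip{u,w}=-\gamma v+o(1)$, so $\ip{u+\gamma w,w}=o(1)$. The
conditioning prescribes exactly $\bar A\bw=r$ and $\bar A^Tr$, and
$\|\bar A^Tr-(u,0)-\gamma\bw\|=o(1)$. Hence, for $f\in\IR^{d+1}$ of bounded
norm,
\begin{equation}\label{cond}
\|\bar Af\|^2 \ = \ \ip{(u,0)+\gamma\bw,f}^2/\gamma+\|Gf_\perp\|^2+o(1) \, ,
\end{equation}
where $f_\perp$ is the part of $f$ orthogonal to $\bw$, and $G$ is a fresh
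Gaussian matrix with $k-1$ rows. We claim that two events are exponentially
unlikely, at a rate which does not degrade as $\epsilon'\to0$.

The first is that some $m'\in{\cal S}_\delta$ has $\|m'-m\|\ge\epsilon$. Let
$\vartheta$ be the angle between $\bw$ and $\bw'$. Apply (\ref{gordon}) to
$G$, and bound $(x_1^2+x_2^2)^{1/2}$ below by
$x_1\cos\vartheta+x_2\sin\vartheta$ in (\ref{cond}). In the comparison event,
the value $x$ standing for $\|\bar A\bw'\|$ then satisfies
$$
x\ge\sqrt a\,\|\bw'\|+\ip{g_\vartheta,w'}-o(1), \qquad
g_\vartheta=\gamma^{-1/2}u\cos\vartheta+g\sin\vartheta .
$$
Take a subsequence on which $\vartheta$ converges. Lemma~\ref{rigid} gives
$\|m'-\eta(z+\gamma\theta+\sqrt\gamma g_\vartheta)\|\to0$, so
$\|\bw'\|\to\tau$. By (\ref{hermite}),
$$
2\tau^2(1-\cos\vartheta) \ = \ \lim\|m'-m\|^2 \ \le \
2\gamma\beta(1-\cos\vartheta) \, .
$$
As $\kappa<1$, the limit is 0, a contradiction.

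The second is that $\nabla^2F\ge c_0I$ fails at some
$m'\in{\bf B}(m,\epsilon_0)$. Let $f\in\IR^d$ have $\|f\|=1$. By (\ref{cond})
and (\ref{gordon}), we may replace $\|Af\|$ by a number $x\ge0$ with
$$
x+|\ip{g,f}| \ \ge \ \sqrt a\,\big(1-\ip{w,f}^2/\tau^2\big)^{1/2}-o(1) \, .
$$
Fix a small $t>0$, and let $\gamma'=a/(1+v+t)$ and
$J={\rm diag}(\varrho''(m'_i)+\gamma')$. By Cauchy-Schwarz,
$(x+|\ip{g,f}|)^2\le(1+v+t)(x^2+\ip{g,f}^2/(v+t))$. So the Hessian form is at
least
$$
\ip{f,Jf}-\gamma'\tau^{-2}\ip{w,f}^2-(v+t)^{-1}\ip{g,f}^2-o(1) \, .
$$
Now $J\ge cI$. When $\|m'-m\|\to0$ we have $\ip{g,J^{-1}w}\to0$, and
$$
\gamma'\tau^{-2}\ip{w,J^{-1}w}\to\kappa+O(t), \qquad
\ip{g,J^{-1}g}\to v+\kappa t+O(t^2) .
$$
For small $t$ these limits are below 1 and $v+t$ respectively. So the form is
eventually at least some $2c_0>0$. This proves the claim for small
$\epsilon_0$.

{\it Step 4: removing the conditioning.} By the Kac-Rice formula (Aza\"\i s
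and Wschebor, 2009, Chapter~6), the expected number of typical critical points
at which either event $E$ occurs, and $\|\bar A\|_{op}\le C$, is
\begin{equation}\label{kr}
\int_{\rm typical}p_{\Phi(u,r)}(0) \ \E\big[\,|\det D\Phi|\,;\,E, \
\|\bar A\|_{op}\le C \ \big| \ \Phi(u,r)=0\big]\,du\,dr \, .
\end{equation}
Here $A^Tr\sim N(0,\|r\|^2I)$, and
$\|u+\gamma w\|^2=\gamma-\gamma^2v+o(1)$. Given $A^Tr=u+\gamma w$, the vector
$Aw+\xi$ has mean $o(1)r$, variance 1 along $r$, and variance $\tau^2+o(1)$ in
the other directions. So, up to a factor $e^{o(d)}$,
$$
p_{\Phi(u,r)}(0)=(2\pi\gamma)^{-d/2}e^{-(1-\gamma v)d/2} \,
(2\pi\tau^2)^{-k/2}e^{-\gamma d/2} .
$$
The domain has volume at most
$(2\pi e\gamma)^{d/2}(2\pi e/\tau^2)^{k/2}e^{o(d)}$. The product of the two is
$\exp\{d(\gamma v-a\log\tau^2+o(1))\}$.

Next, $|\det D\Phi|=|\det H|/\prod_i\psi^{*\prime\prime}(m_i)$, where
$H={\rm diag}(\varrho''(m_i))+A^TA$. The conditioning changes $A$ by rank at
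most two. So $H$ has a limiting spectral law $\nu$, whose Stieltjes transform
$S(x)$ is the unique solution in the upper half-plane of
$$
S=\E\big[(1/\eta'(B)-\gamma-x+p)^{-1}\big], \qquad p=a/(1+S)
$$
(Silverstein and Bai, 1995). At $x=0$ this equation is solved by $S=v$, where
the right side has $S$-derivative $\kappa<1$. That solution extends
analytically near 0, with $S'(0)=\beta/(1-\kappa)>0$. By uniqueness it is the
Stieltjes transform, and 0 lies outside the support of $\nu$. Furthermore,
$$
\int\log(t-x)\,\nu(dt)=\E\log(1/\eta'(B)-\gamma-x+p)+a\log(1+S)-pS ,
$$
since both sides have derivative $-S$ and agree at infinity. Thus
$\int\log|t|\,\nu(dt)=-\E\log\eta'(B)+a\log\tau^2-\gamma v$.

Changing $A$ by $O(1)$ in Frobenius norm changes the spectral law by $o(1)$.
So by Gaussian concentration, a fixed deviation from $\nu$ has probability
below $e^{-C'd}$ for every $C'$. Off that event,
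$|\det D\Phi|\le\exp\{d(a\log\tau^2-\gamma v+o(1))\}$, and on it
$|\det D\Phi|\le e^{Cd}$. The exponents cancel, so by Step~3 the integral
(\ref{kr}) is exponentially small once $\epsilon'$ is small. Uniqueness
follows from strict convexity on the ball.
\end{proof}

Fix a small $\epsilon<\epsilon_0/4$ and a corresponding $\delta$. Call a
critical point $m$ {\it admissible} if $\|m\|\le\sqrt\rho+1$ and
$\nabla^2F\ge c_0I$ on ${\bf B}(m,\epsilon_0)$. The admissible points depend
only on $\D_{k,\lambda}$. They are $\epsilon_0$-separated, so there are at
most $e^{Cd}$ of them. Let $\hm=\hm_{k,\lambda}$ be the minimiser on
${\cal S}$ if it is unique and admissible, and 0 otherwise. Note that $\hm$
depends on $\theta$, through ${\cal S}$. We define the cells of
Theorem~\ref{main} to be the level sets of $\theta\mapsto\hm_{n,0}$.

\begin{lemma}\label{labels}
Let $(k',\lambda')$ be $(k+1,\lambda)$, or $(k,\lambda')$ with
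$\lambda'\ge\lambda$. Given $\D_{k',\lambda'}$, each of $\hm_{k,\lambda}$ and
$\hm_{k',\lambda'}$ determines the other w.o.p. Exchanging them, alongside
$\D_{k',\lambda'}$, changes the information about $\theta$ and the Bayes risk
by $O(e^{-cd})$.
\end{lemma}

\begin{proof}
By taking finitely many steps, we may assume $\lambda'-\lambda$ is small. The
new data are independent of $\hm_{k,\lambda}$ given $\theta$, so w.o.p.\ they
change $F(\hm_{k,\lambda})/d-\phi$ by less than $\delta/2$. Hence
$\hm_{k,\lambda}$ belongs to the new ${\cal S}_\delta$, and is within
$\epsilon$ of $\hm_{k',\lambda'}$. Each is then recovered as the admissible
point, for its own parameters, nearest to the other. The last claim follows
from Fano's inequality and from Cauchy-Schwarz.
\end{proof}

\subsection{The risk of the estimator}

We use Gaussian integration by parts and Stein's method (cf.\ Chatterjee,
2010).

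\begin{proposition}\label{risk}
$\E\|\theta-\hm\|^2=v+O(1/d)$ and $\Var\,\|\theta-\hm\|^2=O(1/d)$.
\end{proposition}

\begin{proof}
Let $\Omega$ be the set of $\omega$ where Proposition~\ref{well} holds and
$\|\bar A\|_{op}\le C$. If two points of $\Omega$ are within distance 2, the
minimiser for one lies in ${\cal S}_\delta$ for the other. By the implicit
function theorem, $\hm$ therefore extends from $\Omega$ to a smooth family of
critical points $m$ on its unit neighbourhood, with Hessian at least $c_0/2$.
We multiply all quantities by $(1-{\rm dist}(\omega,\Omega))_+$. This cutoff
and its derivatives contribute exponentially small errors, which we omit.

Put $G=(\nabla^2F(m))^{-1}$, $J=AG$ and $P=I-AGA^T$. These have bounded
operator norms. Differentiating $\nabla F(m)=0$ gives
\begin{equation}\label{deriv}
\frac{\partial m_j}{\partial A_{li}}=G_{ji}r_l+J_{lj}w_i, \qquad
\frac{\partial r_l}{\partial A_{li}}=P_{ll}w_i-J_{li}r_l, \qquad
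\frac{\partial r}{\partial\xi}=P .
\end{equation}
Similarly, $m$ and $r$ have bounded Jacobians in $\omega$, as do $G$ and $P$
in Frobenius norm. By the $L^p$ Poincar\'e inequalities and symmetry, each
$m_i$ has bounded moments of all orders.

Let $f_i=f(\theta_i,z_i,m_i)$, where $f$ is smooth with polynomially bounded
derivatives, and write $f'$ for its derivative in $m$. By the Poincar\'e
inequality, the quantities $d^{-1}\tr P$, $\|r\|^2$, $d^{-1}\sum f_i$ and
$d^{-1}\sum f_iG_{ii}$ have variance $O(1/d)$. This proves the second claim.
It also shows that expectations of their pairwise products factorise up to
$O(1/d)$. Write $\approx$ for equality up to $O(1/d)$, and set
$$
{\sf p}=\E\,\tr P/d, \qquad {\sf q}=\E\|r\|^2, \qquad
{\sf e}=\E\|w\|^2, \qquad {\sf t}=\E\,\tr G/d .
$$
Integrating by parts in $A$, with (\ref{deriv}), gives
\begin{equation}\label{st1}
\E\ip{A^Tr,f} \ \approx \ {\sf p}\,\E\ip{w,f}
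+{\sf q}\,\E\,d^{-1}\textstyle\sum_if_i'G_{ii} \, ,
\end{equation}
the omitted term being $d^{-2}\E\,r^TJ(wf'-f)$. Next,
$1-\varrho''(m_i)G_{ii}=\sum_lA_{li}J_{li}$, and
$$
\frac{\partial J_{li}}{\partial A_{li}}=P_{ll}G_{ii}-J_{li}^2
-\sum_jJ_{lj}\,\varrho'''(m_j)\,\frac{\partial m_j}{\partial A_{li}}\,G_{ji} .
$$
So a second integration by parts gives
\begin{equation}\label{st2}
\E\,d^{-1}\textstyle\sum_if_i\big(1-\varrho''(m_i)G_{ii}\big) \ \approx \
{\sf p}\,\E\,d^{-1}\sum_if_iG_{ii} \, .
\end{equation}
Here the omitted terms are $d^{-2}$ times sums over $j$, with bounded
coefficients, of $f_j$, $f_j'w_j$, $f'_j(J^Tr)_j$, $(G(wf))_j$ and
$(J^Tr)_j(G\,{\rm diag}(f)\,G)_{jj}$. Each sum is $O(d)$ in $L^1$ by
Cauchy-Schwarz.

Take $f=1$ in (\ref{st2}). Take $f=w$ in (\ref{st1}), and use $r=Aw+\xi$ and
$\E\ip{r,\xi}={\sf p}$. We obtain
\begin{equation}\label{sys1}
{\sf p}(1+{\sf t})\approx a, \qquad
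{\sf q}(1+{\sf t})\approx{\sf p}(1+{\sf e}) .
\end{equation}
Typicality gives ${\sf q}-\gamma\to0$. With $f=\theta$ in (\ref{st1}), it also
gives ${\sf p}-\gamma\to0$.

Now let $\tilde u=A^Tr-{\sf p}w=\varrho'(m)-z-{\sf p}w$. Then $\tilde u_i$ is
a function of $(\theta_i,z_i,m_i)$, with $m_i$-derivative
$\varrho''+{\sf p}\ge c$. Combining (\ref{st1}) and (\ref{st2}) gives
$\E[\tilde u_1\varphi-{\sf q}\varphi']\approx0$ for test functions
$\varphi(\theta_1,z_1,\tilde u_1)$, where the prime now refers to
$\tilde u_1$. Given a test function $f$, the choice
$\varphi(x)=\int_0^1\E f'(tx+\sqrt{(1-t^2){\sf q}}\,N)\,dt$ solves
$x\varphi-{\sf q}\varphi'=f-\E f(\sqrt{\sf q}N)$. So up to $O(1/d)$ we may
replace $(\theta_1,z_1,\tilde u_1)$ by $(\Theta,Z,\sqrt{\sf q}N)$. Let $Y$
solve $Y=\eta(Z+\gamma\Theta+\sqrt{\sf q}N+({\sf p}-\gamma)(\Theta-Y))$. Using
(\ref{st2}) once more,
\begin{equation}\label{sys2}
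{\sf e}\approx\E(\Theta-Y)^2, \qquad
{\sf t}\approx\E(\varrho''(Y)+{\sf p})^{-1} .
\end{equation}

The point $({\sf p},{\sf q},{\sf e},{\sf t})=(\gamma,\gamma,v,v)$ solves
(\ref{sys1}) and (\ref{sys2}) exactly, and our values are within $o(1)$ of it.
It remains to show that the linearised system has only the zero solution. With
$\beta_1=\E\eta'''(B)$, that system is
$$
\tau^2\dot{\sf p}+\gamma\dot{\sf t}=0, \quad
\tau^2(\dot{\sf q}-2\dot{\sf p})=\gamma\dot{\sf e}, \quad
\dot{\sf e}=\beta(\dot{\sf q}-2\dot{\sf p}), \quad
\dot{\sf t}=-\beta\dot{\sf p}+\tfrac12\beta_1\dot{\sf q} .
$$
The middle equations give $\dot{\sf e}=\kappa\dot{\sf e}$. So $\dot{\sf e}=0$
and $\dot{\sf q}=2\dot{\sf p}$, and then
$(1+v+\gamma\beta_1-\gamma\beta)\dot{\sf p}=0$. Integration by parts in $N$
shows that
$$
v+\gamma\beta_1-\gamma\beta \ = \
\E\big[\eta'(B)\,\big(N+\sqrt\gamma(\Theta-\eta(B))\big)^2\big] \ \ge \ 0 .
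$$
Hence $\dot{\sf p}=0$, as required.
\end{proof}

\subsection{The estimator is the mean of its cell, up to $O(1)$}

Let $m_{k,\lambda}=\E[\theta\,|\,\D_{k,\lambda},\hm_{k,\lambda}]$. The next
proof adds one observation at a time, as in Reeves and Pfister (2019).

\begin{proposition}\label{bayes}
$\displaystyle\int_0^{L+1}\E|m_{n,\lambda}-\hm_{n,\lambda}|^2\,d\lambda\le C$.
\end{proposition}

\begin{proof}
We use Lemma~\ref{labels} throughout, and omit exponentially small errors. Put
$M(k,\lambda)=\E\|\theta-m_{k,\lambda}\|^2$ and $\Delta=d(v-M)$. By
Proposition~\ref{risk}, $\Delta=\E|m-\hm|^2+O(1)$, so $-C\le\Delta\le Cd$.
Define
$$
\Gamma(k,\lambda)=I(\theta;\D_{k,\lambda},\hm_{k,\lambda})
-\big[d\,\iota(s)+\tfrac k2(\log\tau^2-v/\tau^2)\big] .
$$
Then $\Gamma(0,\lambda)=0$. The bracket has derivative $dv/2$ in $\lambda$,
and $\frac12\log\tau^2$ in $k$. By the theorem of Duncan (1970), observing $z$
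adds information at rate $dM/2$. A new row adds at most $\frac12\log(1+M)$,
since the normal law maximises entropy for a given variance. Hence
\begin{equation}\label{hj}
\Gamma(k,\lambda')-\Gamma(k,\lambda)=-\frac12\int_\lambda^{\lambda'}\Delta \, ,
\qquad
\Gamma(k+1,\lambda)-\Gamma(k,\lambda)\le
-\frac{\Delta(k,\lambda)}{2d\tau^2}+\frac Cd \, .
\end{equation}
Also $M$ is non-increasing in $\lambda$. It suffices to prove
$\Gamma(n,0)\le C$ and $\Gamma(n,L+1)\ge-C$.

{\it Upper bound.} Let $n-cd\le n'\le n$, with $c$ small. Let $s'$ and $\tau'$
be the parameters at $(n',0)$, and put $\lambda_k=(n'-k)/(d\tau'^2)$. All the
points $(k,\lambda_k)$ have $s=s'$, so they lie in our parameter set. Moving
from $(k,\lambda_k)$ to $(k,\lambda_{k+1})$ to $(k+1,\lambda_{k+1})$, we find
from (\ref{hj}) that
$$
\Gamma(n',0) \ \le \
C+C\sum_{k<n'}\big(M(k,\lambda_{k+1})-M(k,\lambda_k)\big) .
$$
Now $\tau'$ decreases with $n'$. So for fixed $k$, the intervals
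$(\lambda_{k+1},\lambda_k)$ for different $n'$ are disjoint, and the
corresponding increments of $M$ sum to at most $\rho$. Averaging over $n'$
gives some $n'$ with $\Gamma(n',0)\le C$. Then (\ref{hj}) and $\Delta\ge-C$
give $\Gamma(n,0)\le C$.

{\it Lower bound.} Let $\lambda\ge L$. Then $\eta'\le1/(s+1-L)$, so
$\varrho''\ge1$. We may thus take $\hm$ to be the global minimiser of $F$,
which is a function of $\D'=\D_{k,\lambda}$. Let $(g,g\cdot\theta+\xi_0)$ be
the next row, let $\D^+=\D_{k+1,\lambda}$, and put $Y=g\cdot w+\xi_0$. Writing
${\sf h}$ for differential entropy, the row adds information
$$
{\sf h}(Y\,|\,\D')-{\sf h}(\xi_0)-I(g;Y\,|\,\D') \ \ge \
\tfrac12\E\log(1+\|w\|^2)-I(g;Y\,|\,\D') ,
$$
by further conditioning on $\theta$. By Proposition~\ref{risk}, the first term
on the right is $\frac12\log\tau^2+O(1/d)$. The Gaussian log-Sobolev
inequality for $g$ bounds $I(g;Y\,|\,\D')$ by
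$(2d)^{-1}\E\big|\E[w\xi_0\,|\,\D^+]\big|^2$. With $m$ and $m^+$ the posterior
means given $\D'$ and $\D^+$,
$$
\E[w\xi_0\,|\,\D^+]=(m^+-\hm)\,\E[\xi_0\,|\,\D^+]
-{\rm Cov}(\theta\,|\,\D^+)\,g .
$$
Both posteriors are 1-strongly log-concave. So the covariance is at most $I$,
and the transport and log-Sobolev inequalities give
$|m^+-m|^2\le|g|^2\E[\xi_0^2\,|\,\D^+]$. Since $\xi_0$ is independent of
$m-\hm$, we get $I(g;Y\,|\,\D')\le(\Delta+C)/d$. Therefore
$$
\Gamma(k+1,\lambda) \ \ge \ \Gamma(k,\lambda)-(\Delta(k,\lambda)+C)/d
\ \ge \ \Gamma(k,\lambda+2/d)-C/d ,
$$
by (\ref{hj}) and the monotonicity of $M$. Iterating down to $k=0$ gives
$\Gamma(n,L+1)\ge-C$.
\end{proof}

\subsection{Completion of the proof}

From now on $k=n$. Let $\I_\lambda=(\D_{n,\lambda},K(\theta))$. By
Lemma~\ref{labels}, we may take $m_\lambda=\E[\theta\,|\,\I_\lambda]$ in
Proposition~\ref{bayes}.

Given $\I_0$, call a path $z$ on $[0,L+1]$ {\it regular} if there is a
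continuous curve $\tilde m_\lambda(z)$ of critical points of the corresponding
functions $F$, starting at $\hm_0$, with $\|\tilde m_\lambda\|\le C$ and
$\nabla^2F\ge c_0I/2$ on ${\bf B}(\tilde m_\lambda,\epsilon_0/2)$.

\begin{lemma}\label{lip}
The path $z$ is regular w.o.p., and for each $\lambda$ we have
$\tilde m_\lambda=\hm_\lambda$ w.o.p. For any two regular paths,
$|\tilde m_\lambda(z)-\tilde m_\lambda(z')|\le
C\sup_{\lambda'\le\lambda}|z_{\lambda'}-z'_{\lambda'}|$.
\end{lemma}

\begin{proof}
Divide $[0,L+1]$ into finitely many short intervals
$[\lambda_j,\lambda_{j+1}]$. Throughout such an interval, w.o.p.,
$\nabla^2F\ge c_0I/2$ on ${\bf B}(\hm_{\lambda_j},\epsilon_0)$ and
$\|\nabla F(\hm_{\lambda_j})\|$ is small. So this ball has a unique critical
point, which moves continuously and stays within $\epsilon_0/4$ of the centre.
By the proof of Lemma~\ref{labels}, it equals $\hm_\lambda$ w.o.p. In
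particular the pieces join up.

While two curves are within $\epsilon_0/2$ of each other, strong convexity
bounds their distance by $2|z_\lambda-z'_\lambda|/c_0$. By continuity, this
persists until $\|z_\lambda-z'_\lambda\|$ reaches $c_0\epsilon_0/4$. After
that the claim holds because $\|\tilde m_\lambda\|\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) Proposition~\ref{well} holds w.o.p.\ with each of $X$ and $X'$ in place of
$\theta$. If $\|X-X'\|$ is small, then the minimiser for $X$ lies in
${\cal S}_\delta$ for $X'$. The two minimisers are then admissible points
within $\epsilon$ of each other, so they coincide.

(b) Propositions~\ref{risk} and~\ref{bayes}, and the monotonicity of $M$ in
$\lambda$, give $M(n,0)\to v_*$. Hence also $\E\|m_0-\hm_0\|^2\to0$. Now
$\mmse=M(n,0)+\E\|m_0-\E[\theta\,|\,\D]\|^2$. So if $\mmse\to v_*$, then with
probability tending to 1, $\hm_0$ is the admissible point nearest to
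$\E[\theta\,|\,\D]$. That point depends on $\D$ alone.

(c) Take $\zeta$ independent of $W$ given $(\D,\theta)$. Put
$m^\zeta_\lambda=\E[\theta\,|\,\I_\lambda,\zeta]$,
$J(\lambda)=\E|m^\zeta_\lambda-m_\lambda|^2$ and
$H(\lambda)=I(\zeta;\theta\,|\,\I_\lambda)$. The chain rule and Duncan's
theorem give
\begin{equation}\label{chain}
H(\lambda)=H(\lambda')+\frac12\int_\lambda^{\lambda'}J \, .
\end{equation}
Fix $\lambda\le L$. Given $(\I_\lambda,\zeta)$, the future of $z$ is a
Brownian motion (its innovation) plus the integral of $m^\zeta$. Given
$\I_\lambda$, draw two independent copies $\zeta,\zeta'$, and continue two
paths $z,z'$ from their conditional laws with the same innovation. Each copy
has the original joint law, so both paths are regular w.o.p. Write each drift
as $\tilde m+(m-\tilde m)+(m^\zeta-m)$. Lemma~\ref{lip},
Proposition~\ref{bayes} and Gronwall's inequality yield
\begin{equation}\label{couple}
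\E|z_{L+1}-z'_{L+1}|^2 \ \le \ C\Big(1+\int_\lambda^{L+1}J\Big) .
\end{equation}
The conditional mean of $z_{L+1}-z'_{L+1}$ given $(\I_\lambda,\zeta,\zeta')$
is $(L+1-\lambda)(m_\lambda^\zeta-m_\lambda^{\zeta'})$. So the left side of
(\ref{couple}) is at least $2J(\lambda)$. Gronwall's inequality, applied
backwards in $\lambda$, now gives $\int_0^LJ\le C(1+\int_L^{L+1}J)$. By
(\ref{chain}), $H(0)\le C(1+H(L))$.

Finally, $H(L)\le I(\zeta;\theta\,|\,\D_{n,L})$, because $K(\theta)$ is a
function of $(\D,\theta)$. The posterior given $\D_{n,L}$ is 1-strongly
log-concave. Its log-Sobolev inequality bounds this last quantity by
$2\E\int|\nabla_x\sqrt p|^2d\zeta$.

(d) We may assume $S$ and $S'$ are disjoint. Let $\zeta$ record which of them,
if either, contains $\theta$. Then $H(0)\le\log3$, so (\ref{couple}) with
$\lambda=0$ gives $\E|z_{L+1}-z'_{L+1}|^2\le C$. By Lemma~\ref{labels},
$\D_{n,L+1}$ determines $K(\theta)$ w.o.p. The transport inequality therefore
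gives
$$
\E\,W_2^2\big(\L(\theta\,|\,\I_{L+1},\zeta),\,
\L(\theta\,|\,\D_{n,L+1})\big) \ \le \ 2\log3+o(1) \, .
$$
The second law is 1-Lipschitz in $z_{L+1}$ for $W_2$, by strong log-concavity.
Hence $\E\,W_2^2(\L(\theta\,|\,\I_0,\zeta),\L(\theta\,|\,\I_0,\zeta'))\le C$.
With conditional probability $\pi_\theta(S)\pi_\theta(S')$, these two laws are
carried by $S$ and $S'$ respectively. This gives (d).
\end{proof}

\section{Proofs of Theorems~\ref{rwm} and~\ref{mala}}

We have $\|A\|_{op}\le C$ and $|\nabla U(\theta)|\le C\sqrt d$ w.o.p., and the
first bound makes $\nabla^2U$ bounded. We begin by turning concentration into
a weak Poincar\'e inequality, in the spirit of Milman (2010).

\begin{lemma}\label{wpi}
If $|f_d|\le1$ and $\E[\,|\nabla f_d(\theta)|\,;\|A\|_{op}\le C]\to0$, then
$\E\,\Var_{\pi_\theta}(f_d)\to0$.
\end{lemma}

\begin{proof}
Let $Q$ be the Langevin semigroup of $\pi$ at time 1. When $\nabla^2U\ge-CI$,
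we have $\pi(|Qg-g|)\le C\pi(|\nabla g|)$ and
$(Qg(x'))^2\le Q(g^2)(x)\,e^{C|x-x'|^2}$, with constants free of $d$ (Ledoux,
1994; Wang, 1997). Fix $b<b'$, and let $g=\chi(f_d)$, where $\chi$ rises
linearly from 0 at $b$ to 1 at $b'$ and is constant elsewhere. For
$\epsilon_d\to0$ slowly enough, the sets
$$
S=\{f_d\le b, \ Qg\le\epsilon_d\}, \qquad S'=\{f_d\ge b', \ Qg\ge1/2\}
$$
differ from $\{f_d\le b\}$ and $\{f_d\ge b'\}$ by vanishing probability. By
the second inequality, ${\rm dist}(S,S')\to\infty$. Theorem~\ref{main}(d) then
gives $\E[\pi_\theta(f_d\le b)\,\pi_\theta(f_d\ge b')]\to0$. Now integrate
over $b<b'$.
\end{proof}

For a stationary chain and a function $g$ with values in a Hilbert space, let
$\En(g)=\E|g(X_1)-g(X_0)|^2$. Let $P_\circ$ be RWM modified to reject moves
between cells, and let $\En_\circ$ be its form. It is reversible for each
$\pi_\theta$. Like RWM itself, it is a non-negative operator (Baxendale, 2005,
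Lemma~3.1). By Theorem~\ref{main}(a), the two chains started at $\theta$ agree
w.o.p.\ for $e^{cd}$ steps, and $\En(g)\le\En_\circ(g)+Ce^{-cd}$ if $|g|\le1$.

\begin{lemma}\label{smooth}
For RWM, if $|g|\le1$ and $\tilde g(x)=\E\,g(x+\sigma N)$ with
$N\sim N(0,I_d)$, then
$$
\E|\tilde g-g|^2+d^{-1}\E|\nabla\tilde g|^2 \ \le \
C\,\En_\circ(g)+Ce^{-cd} \, .
$$
\end{lemma}

\begin{proof}
Let $q$ be the acceptance probability of the proposal $x+\sigma N$. Off an
event of exponentially small probability,
$1/q\le1+\exp(\sigma\nabla U(x)\cdot N+C\sigma^2|N|^2)$ with
$\sigma|\nabla U(x)|\le C$. Hence $\E_Nq^{-2}\le C$. For scalar $g$, we have
$\nabla\tilde g(x)=\sigma^{-1}\E_N[(g(x+\sigma N)-g(x))N]$. Cauchy-Schwarz in
each unit direction gives
$$
|\tilde g(x)-g(x)|^2+\sigma^2|\nabla\tilde g(x)|^2 \ \le \
C\,\E_N\big[q\,(g(x+\sigma N)-g(x))^2\big] .
$$
The same bound without $q$ holds everywhere. Sum over the components of $g$,
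and take expectations.
\end{proof}

For $P$ equal to RWM or $P_\circ$, the spectral theorem gives
$\En_\circ(P^tf)\le1/t$ when $|f|\le1$. So by Lemmas~\ref{wpi}
and~\ref{smooth},
\begin{equation}\label{decay}
\sup_{|f|\le1}\E\,\Var_{\pi_\theta}(P^tf) \ \to \ 0
\qquad\hbox{as $d\to\infty$ and $t/d\to\infty$.}
\end{equation}

\begin{lemma}\label{ent}
Let $p(\cdot\,|\,x)$ be a bounded sub-probability density. Let $\bar p$ be a
probability density, depending on the cell, which dominates the average of $p$
under $\pi_\theta$. Then
$$
\E\int p\,\min\big(\log_+(p/\bar p),\,d\big)\,d\zeta \ \le \
C\big(1+d\,\En_\circ(\sqrt p)\big) .
$$
\end{lemma}

\begin{proof}
Let $g=\sqrt p$, regarded as $L^2(d\zeta)$-valued. Put $q=\tilde g^2/2$, and
let $\bar q$ be its average under $\pi_\theta$. Complete $q$ to a probability
density by adding an atom. The atom has mass at least $1/2$, so the square
root of its mass has gradient at most $C|\nabla\tilde g|$. By
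Theorem~\ref{main}(c),
$\E\int q\log_+(q/\bar q)\le C(1+\E|\nabla\tilde g|^2)$.

Where $\tilde g<g/2$, the integrand in the lemma is at most
$4d(g-\tilde g)^2$. Elsewhere $p\le8q$, and the integrand is at most
$p\log8+8q\log_+(q/\bar q)+p\bar q/\bar p$. Since
$\E\int p\bar q/\bar p\le1$, the result follows from Lemma~\ref{smooth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rwm}]
(a) Let $\zeta=\theta+d^{-2}N$, with density $p_0(\cdot\,|\,\theta)$. Let
$p_t=P_\circ^tp_0$, and let $\bar p$ be the average of $p_0$ under
$\pi_\theta$. Write $H(p)=\E\int p\log(p/\bar p)$. Then $H(p_t)\ge0$, and
$H(p_0)\le\frac d2\log(1+\rho d^4)$. As in Miclo (1997), the inequality
${\rm Ent}(f)\ge\Var(\sqrt f)$, applied under $P_\circ(x,\cdot)$, and the
bound $P_\circ^2\le P_\circ$ give
\begin{equation}\label{diss}
H(p)-H(P_\circ p) \ \ge \ \tfrac12\En_\circ(\sqrt p) \, .
\end{equation}

We proceed in three stages. First, by (\ref{diss}), some $t\le T_1d\log d$ has
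$\En_\circ(\sqrt{p_t})\le C/T_1$. By Lemma~\ref{ent}, the part of $p_t$ where
$p_t>e^d\bar p$ has expected mass at most $C/d+C/T_1$. Discard it.

Second, the remainder $p$ stays below $e^d\bar p$ under $P_\circ$. So
Lemma~\ref{ent} and (\ref{diss}) give $H(p)\le C+Cd\,(H(p)-H(P_\circ p))$ at
every later step. After $Cd\log d$ steps, $H(p)\le C$. The part where
$p>M\bar p$ then has expected mass at most $C/\log M$. Discard it too.

Third, apply (\ref{decay}) to $p/(M\bar p)$, with $\zeta$ drawn from $\bar p$.
Choosing $T_1$ and $M$ large, we conclude that
$\E\int|p_t-\bar p|<\epsilon/2$ for $t\ge Td\log d$ and large $d$. By
reversibility, this is the expected distance to $\pi_\theta$ of $P_\circ$
started from $\theta'\sim\L(\theta\,|\,\I_0,\zeta)$. For $t\le e^{cd}$ we may
replace $P_\circ$ by RWM.

It remains to compare the starts $\theta$ and $\theta'$. We have
$|\theta-\theta'|\le4d^{-3/2}$ w.o.p. So the proposal laws from the two points
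differ by $O(1/d)$, as do the acceptance probabilities of a common proposal.
Moreover, each attempt succeeds with probability at least $c$, since
$\E_Nq^{-2}\le C$. Hence the two chains can be coupled to meet within $\log d$
steps, with probability tending to 1.

(b) By Theorem~\ref{main}(b), $\E\TV{\pi_\theta-\pi}\to0$. So (\ref{point})
follows from (a), since the total variation distance to $\pi$ is
non-increasing. Likewise (\ref{decay}) holds with $\pi$ in place of
$\pi_\theta$. Applied to $f=M^{-1}d\mu/d\pi$, it bounds the first term of
(\ref{warm}). For the second, apply it to a finite net of the bounded
1-Lipschitz functions of $x_1\in[-b,b]$. The error from $|x_1|>b$ is small for
large $b$, since both laws average to $h$.

(c) Each step is shorter than $c\sqrt d$ w.o.p. By Theorem~\ref{main}(a),
after reducing $c$, we have $K(X_t)=K(\theta)$ w.o.p.\ for $t\le e^{cd}$. The
mean $m_0$ of this cell therefore satisfies
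$\E\ip{m_0,X_t}=\E\|m_0\|^2+o(1)=\rho-v_*+o(1)$. With
$\bar X_t=\E[X_t\,|\,\D,\theta]$, it follows that
$\E\|\bar X_t\|^2\ge\rho-v_*-o(1)$. By symmetry among the coordinates,
$$
\E\big(\bar X_{t,1}-\E[\theta_1\,|\,\D]\big)^2 \ \ge \ \mmse-v_*-o(1) \, .
$$
Truncating $x_1$ at a large fixed level $\pm b$ preserves a positive lower
bound. After truncation, the left side is at most
$2b^2\,\E\KR{\L_\theta(X_{t,1})-\pi^{(1)}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mala}]
The proof of Theorem~\ref{rwm}(c) applies unchanged. For the upper bound, we
work on $\{\|A\|_{op}\le C\}$. Write $g_x=\nabla U(x)$ and $H_x=\nabla^2U(x)$.
For $x\sim\pi$ and $N\sim N(0,I_d)$, put $b=N-\sigma g_x/2$ and
$x'=x+\sigma b$. The map $\Psi(x,N)=(x',b-\sigma g_{x'}/2)$ preserves volume.
MALA proposes $x'$ and accepts it with probability $\min(1,e^R)$, where
$R=E-E\circ\Psi$ and $E(x,N)=U(x)+|N|^2/2$. In the coordinates $(x,b)$,
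\begin{align*}
\nabla_bR&=\tfrac\sigma2(g_x-g_{x'}+\sigma H_{x'}b)
-\tfrac{\sigma^3}4H_{x'}g_{x'} \, ,\\
\nabla_xR&=g_x-g_{x'}+\tfrac\sigma2(H_x+H_{x'})b
+\tfrac{\sigma^2}4(H_xg_x-H_{x'}g_{x'}) \, .
\end{align*}
Integration by parts shows that the coordinates of $g_x$ have bounded moments.
The non-quadratic part of $U$ is separable, so Taylor's theorem gives
$\E|\nabla R|^2\le C\sigma^6d$ for all $\sigma\le1$. The same holds in the
coordinates $(x,N)$, which we use from now on.

The vector fields $Y=(D\Psi)^{-1}\partial_\sigma\Psi$ and $Y_0=(N,-g_x)$ are
divergence-free, and $Y_0$ preserves $E$. Hence
$\E[\nabla E\cdot Y]=\E[\nabla R\cdot Y_0]=0$, and
$\partial_\sigma\E R=\E[\nabla R\cdot(Y-Y_0)]$. Direct computation gives
$$
Y-Y_0=\Big(\tfrac\sigma2(g_{x'}-g_x), \
\tfrac12(g_x-g_{x'}+\sigma H_xb)+\tfrac{\sigma^2}4H_xg_{x'}\Big) ,
$$
whose $L^2$ norm is at most $C\sigma^2\sqrt d$. Thus $|\E R|\le C\sigma^6d$.
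Since $\E e^R\le1$, at our step size we get $\E|R|+\E|\nabla R|^2\le C$.

Now let $|f|\le1$ with $\En(f)=o(\sigma^2)$. Let
$\chi=\min(1,(2+R/M)_+)$ and $\tilde f(x)=\E_N[f(x')\chi]$. Put
$Q(x)^2=\E_N[(f(x')-f(x))^2;R>-2M]$, so that $\E Q^2\le2e^{2M}\En(f)$. Then
$\E|\tilde f-f|\le\E Q+\P(R<-M)$. Gaussian integration by parts gives
$$
\nabla\tilde f=\E_N[f(x')\nabla_x\chi]+\sigma^{-1}(I-\tfrac{\sigma^2}2H_x)\,
\E_N\big[(f(x')-f(x))(N\chi-\nabla_N\chi)\big] .
$$
Hence $\E|\nabla\tilde f|\le C/M+C\sigma^{-1}(\E Q^2)^{1/2}$. Letting
$M\to\infty$ slowly, Lemma~\ref{wpi} shows that
$\E\,\Var_{\pi_\theta}(f)\to0$. Lazy MALA is a non-negative operator, so it
satisfies (\ref{decay}) whenever $t\sigma^2\to\infty$. We conclude as in
Theorem~\ref{rwm}(b).
\end{proof}

\section*{References}
\frenchspacing \parindent=0pt \parskip=4pt

M. Advani and S. Ganguli (2016), An equivalence between high dimensional Bayes
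optimal inference and M-estimation. Adv. Neural Inf. Proc. Syst. {\bf 29}.

C. Andrieu, A. Lee, S. Power, and A.Q. Wang (2024), Explicit convergence
bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles.
Ann. Appl. Prob. {\bf 34}, 4022--4071.

J.-M. Aza\"\i s and M. Wschebor (2009), Level sets and extrema of random
processes and fields. Wiley.

D. Bakry, I. Gentil, and M. Ledoux (2014), Analysis and geometry of Markov
diffusion operators. Springer.

J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborov\'a (2019),
Optimal errors and phase transitions in high-dimensional generalized linear
models. Proc. Nat. Acad. Sci. {\bf 116}, 5451--5460.

P.H. Baxendale (2005), Renewal theory and computable convergence rates for
geometrically ergodic Markov chains. Ann. Appl. Prob. {\bf 15}, 700--738.

R. Berthier, A. Montanari, and P.-M. Nguyen (2020), State evolution for
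approximate message passing with non-separable functions. Inf. Inference
{\bf 9}, 33--79. (Numbering as in arXiv:1708.03950.)

E. Bolthausen (2014), An iterative construction of solutions of the TAP
equations for the Sherrington-Kirkpatrick model. Comm. Math. Phys. {\bf 325},
333--366.

M. Celentano, Z. Fan, L. Lin, and S. Mei (2023), Mean-field variational
inference with the TAP free energy: geometric and statistical properties in
linear models. arXiv:2311.08442.

M. Celentano, Z. Fan, and S. Mei (2023), Local convexity of the TAP free
energy and AMP convergence for $\mathbb{Z}_2$-synchronization. Ann. Stat.
{\bf 51}, 519--546.

S. Chatterjee (2010), Spin glasses and Stein's method. Prob. Th. Rel. Fields
{\bf 148}, 567--600.

Y. Chen and R. Eldan (2022), Localization schemes: a framework for proving
mixing bounds for Markov chains. Proc. 63rd IEEE FOCS.

Y. Chen and K. Gatmiry (2023), When does Metropolized Hamiltonian Monte Carlo
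provably outperform Metropolis-adjusted Langevin algorithm? arXiv:2304.04724.

S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic, and P. Rigollet (2021),
Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm.
Proc. 34th COLT.

H. Cui, Z. Yu, and J. Liu (2024), Sampling from the random linear model via
stochastic localization up to the AMP threshold. arXiv:2407.10763.

T.E. Duncan (1970), On the calculation of mutual information. SIAM J. Appl.
Math. {\bf 19}, 215--220.

A. El Alaoui, A. Montanari, and M. Sellke (2022), Sampling from the
Sherrington-Kirkpatrick Gibbs measure via algorithmic stochastic localization.
Proc. 63rd IEEE FOCS.

Z. Fan, J. Ko, B. Loureiro, Y.M. Lu, and Y. Shen (2025), Dynamical mean-field
analysis of adaptive Langevin diffusions: replica-symmetric fixed point and
empirical Bayes. arXiv:2504.15558.

Y. Gordon (1988), On Milman's inequality and random subspaces which escape
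through a mesh in $\IR^n$. Lecture Notes in Math. {\bf 1317}, 84--106.

D. Guo, Y. Wu, S. Shamai, and S. Verd\'u (2011), Estimation in Gaussian noise:
properties of the minimum mean-square error. IEEE Trans. Inf. Th. {\bf 57},
2371--2385.

B. Huang, S. Mohanty, A. Rajaraman, and D.X. Wu (2024), Weak Poincar\'e
inequalities, simulated annealing, and sampling from spherical spin glasses.
arXiv:2411.09075.

B. Huang, A. Montanari, and H.T. Pham (2024), Sampling from spherical spin
glasses in total variation via algorithmic stochastic localization.
arXiv:2404.15651.

S. Kumar, P. Sarkar, K. Tian, and Y. Zhu (2026), High-magnetization sampling
at low temperatures: Ising models and Bayesian sparse linear regression.
arXiv:2609.08873.

M. Ledoux (1994), A simple analytic proof of an inequality by P. Buser. Proc.
Amer. Math. Soc. {\bf 121}, 951--959.

L. Miclo (1997), Remarques sur l'hypercontractivit\'e et l'\'evolution de
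l'entropie pour des cha\^\i nes de Markov finies. S\'eminaire de
Probabilit\'es {\bf XXXI}, 136--167.

E. Milman (2010), Isoperimetric and concentration inequalities: equivalence
under curvature lower bound. Duke Math. J. {\bf 154}, 207--239.

A. Montanari and Y. Wu (2023), Posterior sampling in high dimension via
diffusion processes. arXiv:2304.11449.

A. Montanari and Y. Wu (2024), Provably efficient posterior sampling for
sparse linear regression via measure decomposition. arXiv:2406.19550.

G. Reeves and H.D. Pfister (2019), The replica-symmetric prediction for random
linear estimation with Gaussian matrices is exact. IEEE Trans. Inf. Th.
{\bf 65}, 2252--2283.

G.O. Roberts, A. Gelman, and W.R. Gilks (1997), Weak convergence and optimal
scaling of random walk Metropolis algorithms. Ann. Appl. Prob. {\bf 7},
110--120.

G.O. Roberts and J.S. Rosenthal (1998), Optimal scaling of discrete
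approximations to Langevin diffusions. J. Roy. Stat. Soc. B {\bf 60},
255--268.

G.O. Roberts and J.S. Rosenthal (2016), Complexity bounds for Markov chain
Monte Carlo algorithms via diffusion limits. J. Appl. Prob. {\bf 53},
410--420. (Preprint, 2014.)

J.W. Silverstein and Z.D. Bai (1995), On the empirical distribution of
eigenvalues of a class of large dimensional random matrices. J. Multivariate
Anal. {\bf 54}, 175--192.

C. Thrampoulidis, S. Oymak, and B. Hassibi (2015), Regularized linear
regression: a precise analysis of the estimation error. Proc. 28th COLT.

F.-Y. Wang (1997), Logarithmic Sobolev inequalities on noncompact Riemannian
manifolds. Prob. Th. Rel. Fields {\bf 109}, 417--424.

J. Yang, G.O. Roberts, and J.S. Rosenthal (2020), Optimal scaling of
random-walk Metropolis algorithms on general target distributions. Stoch.
Proc. Appl. {\bf 130}, 6094--6132.

L. Zdeborov\'a and F. Krzakala (2016), Statistical physics of inference:
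thresholds and algorithms. Adv. Phys. {\bf 65}, 453--552.

\end{document}
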